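# How Unstable Must Exploration Be? Certified Blocking Pairs in Probably Correct Optimal Stable Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that learns the player-optimal stable matching from bandit feedback may have to impose matchings that its own confidence intervals prove unstable. We determine how much of this is needed, measured by the number of *certified blocking pairs* in a round. We consider markets with $N$ players and $K\ge N$ arms, error probability $\delta\le 1/(8N^2)$, and algorithms whose sample complexity is bounded by some function of the admissible gap $\Delta$. A budget of $N-2$ certified blocking pairs per round always suffices, and in the worst case $N-3$ does not, however large that function is. Budget zero suffices exactly when the arms' preferences are acyclic in the sense of Ergin, while almost all arm preferences require $(1-o(1))N$. For $K=N$ and every budget $b$ between $N-2$ and $N^2$, the optimal worst-case sample complexity has order $(N^3/b)\ln(N/\delta\Delta)/\Delta^2$.

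## 1 Introduction

In a stable matching, no player and arm would both rather be matched to each other [7]. When players discover their preferences through noisy rewards, a platform must experiment before it can find such a matching [5, 14]. Some instability is then unavoidable, because the platform does not yet know which pairs block. It is a more serious matter to impose a matching when the data already prove that a pair should leave it.

Athanasopoulos, George and Dimitrakakis [1] introduced the problem of finding a *probably correct optimal stable matching* (PCOS). Using a three-player example from [14], they observe that a platform confined to potentially stable matchings can get stuck. They therefore allow all matchings, while noting that this may be unacceptable in applications. The first option tolerates no known blocking pair, and the second tolerates order $NK$ of them. We study the range in between:

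> ***How many blocking pairs must a platform knowingly tolerate to identify the optimal stable matching, and how much time does it save by tolerating more?***

Our results are as follows.

**(1) Instability budget.** We bound the number of blocking pairs per round that are certified by the confidence intervals of [1] (Section 3).

**(2) Algorithms.** A throttled form of uniform exploration handles budgets of at least $N+K-2$ (Section 4). Our main algorithm samples only comparisons on which the answer can depend. It needs budget $N-2$ for every $K$, and all its certified blocking pairs in a round share one arm (Section 5).

**(3) A lower bound technique.** A platform can try to avoid certificates by staying ignorant. We construct markets in which it is forced to collect them (Section 6).

**(4) The minimum budget.** The worst-case minimum is exactly $N-2$. It is zero if and only if the arms' preferences are Ergin-acyclic. For random arm preferences it is at least $N-2-\sqrt{N\ln N}$ with high probability (Section 7).

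**(5) A tight trade-off.** In balanced markets with budget $b$, the optimal leading factor in the sample complexity is $\Theta(N^3/b)$. The factor $O(N)$ achieved in [2] thus requires knowingly tolerating a constant fraction of all pairs as blocking pairs (Section 8).

## 2 Related Work

Bandit learning in matching markets began with Das and Kamenica [5]. Liu, Mania and Jordan [14] showed that running deferred acceptance on upper confidence bounds can incur linear player-optimal regret. Logarithmic player-optimal regret is attainable with unrestricted exploration [13]. Jagadeesan et al. [10] and Basu [3] minimise cumulative instability with respect to the true preferences. Their objectives are met by any stable outcome, and they do not separate known from unknown blocking pairs.

In pure exploration, Hosseini, Roy and Zhang [9] seek some stable matching, and Liu et al. [15] do so from pairwise comparisons. Pagare, Bandyopadhyay and Juneja [16] obtain asymptotically optimal algorithms when the stable matching is unique. The closest works to ours are [1] and its sequel [2]. The sequel replaces the minimum reward gap by the *admissible gap* $\Delta$, and stops after $O(K\ln(KN/\delta\Delta)/\Delta^2)$ matchings without knowing $\Delta$. We adopt this parameter and the stopping rule of [2], which rests on a test of Rastegari et al. [17]. These works do not limit the number of known blocking pairs. The example in [1] shows that budget zero can fail from one particular state of knowledge, and we know of no quantitative bound beyond it.

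Our combinatorial arguments draw on school choice. Ergin [6] introduced acyclicity to characterise when deferred acceptance is efficient and group strategy-proof. The pairs that are expensive to sample are potential *interrupters* in the sense of Kesten [12]. Cseh and Manlove [4] proved that minimising the number of blocking pairs subject to one forced pair is NP-hard, and our algorithm avoids that optimisation. The change-of-measure arguments are standard [11].

## 3 Problem Setting

### 3.1 Stable matchings and partial preferences

**Agents:** There are $N\ge3$ players and $K\ge N$ arms. Each arm $a$ has a known strict ranking $\succ_a$ of all players, and $\succ$ denotes the collection of these rankings. A *profile* $\pi$ gives each player a strict ranking of all arms. Every agent prefers any partner to being unmatched.

**Stability:** A pair $(p,a)$ *blocks* a matching $m$ if $p$ prefers $a$ to $m(p)$ and $a$ prefers $p$ to $m(a)$. We write $DA(\pi)$ for the outcome of player-proposing deferred acceptance. It is stable, it matches all players, and every player weakly prefers it to any other stable matching. It does not depend on the order in which free players propose [7, 8].

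**Acyclicity:** An *Ergin cycle* consists of distinct players $q,p,r$ and arms $g,y$ with
$$q\succ_g p\succ_g r\succ_y q.$$
If there is none, $\succ$ is *acyclic* [6].

**Partial preferences:** A *partial profile* $Q$ gives each player a strict partial order on the arms. We call $Q$ *decisive* if $DA(\pi)$ is the same for all profiles $\pi$ extending $Q$. The common outcome is called pervasive in [2, 17]. We use the following result only for running times.

**Proposition 1** (Rastegari et al. [17]). *One can decide in polynomial time whether a partial profile is decisive, and if so compute the common outcome.*

### 3.2 Learning and certified blocking pairs

In each round the algorithm plays a matching. Each matched pair $(p,a)$ yields an independent reward in $[0,1]$ with unknown mean $\mu_{p,a}$. The means of a player are distinct and define its true ranking. The goal is to return $m^\star$, the outcome of $DA$ on the true profile.

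We use the confidence intervals of [1]. After $n$ samples of $(p,a)$, the interval $[L_{p,a},U_{p,a}]$ is the sample mean plus or minus
$$B_n=\sqrt{\frac{\ln(4KNn^2/\delta)}{2n}},$$
and it is the whole line if $n=0$. The radius $B_n$ decreases in $n$. Let $\mathcal E$ be the event that all intervals contain their means at all times. Hoeffding's inequality and a union bound give $\Pr(\mathcal E)\ge1-\delta$. For $\Delta\in(0,1]$ put
$$h(\Delta)=\min\{n\ge 1:4B_n<\Delta\}=O\!\left(\frac{\ln(KN/\delta\Delta)}{\Delta^2}\right),$$
and note that $h(\Delta)\ge1/\Delta$.

The *certified order* is the partial profile in which $a\rhd_p a'$ if $L_{p,a}>U_{p,a'}$. A profile extending it is *plausible*. On $\mathcal E$ the true profile is plausible, and
$$\mu_{p,a}-\mu_{p,a'}\ge\Delta\ \text{ and both pairs have at least } h(\Delta)\text{ samples}\quad\Longrightarrow\quad a\rhd_p a'. \tag{1}$$

**Definition 1** (Certified blocking pair). A pair $(p,a)$ is a *certified blocking pair* of $m$ if $a$ prefers $p$ to $m(a)$, and either $p$ is unmatched or $a\rhd_p m(p)$. The intervals are computed from all rewards observed before $m$ is played.

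Such a pair blocks $m$ under every plausible profile.

### 3.3 PCOS with a budget

**Definition 2** (Admissible gap, after [2]). The *admissible gap* $\Delta(\mu)$ is the largest $\Delta\in(0,1]$ for which the true comparisons with $\mu_{p,a}-\mu_{p,a'}\ge\Delta$ form a decisive partial profile.

**Definition 3** (Budgeted PCOS). Fix $\succ$ and $\delta$, and let $T:(0,1]\to(0,\infty)$ be nonincreasing. An algorithm is *$(\delta,b)$-PCOS with sample complexity $T$* if, on every instance, the following all hold with probability at least $1-\delta$:

1. It stops after at most $T(\Delta(\mu))$ matchings.
2. It returns $m^\star$.
3. No matching it plays has more than $b$ certified blocking pairs.

The *minimum budget* $\beta(\succ)$ is the least $b$ for which such an algorithm exists for some $T$.

Since $T$ is arbitrary, the first condition only says that near-ties irrelevant to the answer cannot delay the algorithm indefinitely. Our algorithms meet the third condition with certainty.

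The next example shows why lower bounds need care.

**Example 1** ([14], as used in [1]). Consider the following market.

| Players | Arms |
|---|---|
| $p_1: a_1,a_2,a_3$ | $a_1: p_2,p_3,p_1$ |
| $p_2: a_2,a_1,a_3$ | $a_2: p_1,p_2,p_3$ |
| $p_3: a_3,a_1,a_2$ | $a_3: p_3,p_1,p_2$ |

The optimal stable matching depends on whether $p_3$ prefers $a_3$ to $a_1$. If the rankings of $p_1$ and $p_2$ are certified, every matching containing $(p_3,a_1)$ has a certified blocking pair.

A platform starting from nothing can avoid this situation. It alternates between $\{(p_1,a_1),(p_2,a_2),(p_3,a_3)\}$ and $\{(p_1,a_3),(p_2,a_2),(p_3,a_1)\}$ until the comparison is settled. The pair $(p_1,a_2)$ blocks the second matching, but it is never sampled and so never certified. A lower bound must rule out such deliberate ignorance.

## 4 Throttled Uniform Exploration

We start with budgets $b\ge N+K-2$. Uniform exploration [1] cycles through $K$ matchings that together cover all pairs. We impose only a few of their pairs at a time and match everyone else stably.

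**Algorithm 1** (Throttled Uniform Exploration)

1. Set $k=\min\{N,\lfloor b/(N+K-2)\rfloor\}$. Split each of the $K$ covering matchings into $\lceil N/k\rceil$ pieces of at most $k$ pairs.
2. For each piece $S$ in turn, choose a plausible profile and run $DA$ on the agents outside $S$. Play the result together with $S$.
3. If the certified order is decisive, return its outcome. Otherwise go to step 2.

**Theorem 1.** *For $b\ge N+K-2$, Algorithm 1 is $(\delta,b)$-PCOS with sample complexity $K\lceil N/k\rceil\,h(\Delta)$.*

*Proof.* Every certified blocking pair contains an agent of $S$, so there are at most $k(N+K-2)\le b$ of them. On $\mathcal E$, by (1), the certified order is decisive after $h(\Delta)$ passes through step 2. The true profile is plausible, so the output is $m^\star$. ∎

## 5 Pivot Sampling Algorithm

Forcing an arbitrary pair can create blocking pairs at both its player and its arm. The pairs that matter are cheaper.

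**Lemma 1.** *Let $\pi$ and $\pi'$ differ only by a swap of two consecutive arms $a,a'$ in the ranking of $p$, with $a$ first in $\pi$. Suppose that $DA(\pi)\ne DA(\pi')$. Let $m$ be the outcome of deferred acceptance on $\pi$ after moving $p$ to the top of the ranking of $a$.*

*Then $(p,a)\in m$. Under $\pi$ and the original $\succ$, the matching $m$ has at most $N-2$ blocking pairs, and all of them contain $a$. If $\succ$ is acyclic, it has none.*

*Proof.* Run deferred acceptance on $\pi$, on $\pi'$ and on the modified market. Use the same proposal order in each, letting $p$ propose only when all other players are held by arms. The three runs agree until $p$ is about to make its first proposal to $a$ or $a'$. This moment occurs, because $DA(\pi)\ne DA(\pi')$. In the modified run $p$ then takes $a$ and is never displaced, so $(p,a)\in m$.

Since $m$ is stable in the modified market, every blocking pair has the form $(q,a)$ with $q\succ_a p$. Consider the state of $a$ at the moment just described.

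- If $a$ is vacant, the run on $\pi$ and the modified run both end with this proposal. Then $m=DA(\pi)$, which is stable.
- If $a$ holds a player it prefers to $p$, then in the runs on $\pi$ and $\pi'$ any proposal of $p$ to $a$ is refused without effect. The two outcomes are then equal, so this case is impossible.
- Otherwise $a$ holds a player $r$ with $p\succ_a r$. Then at most $N-2$ players are ranked above $p$ by $a$.

It remains to show that a blocking pair $(q,a)$ in the last case yields an Ergin cycle. After $p$ displaces $r$, the free players of the modified run form a sequence $x_0=r,x_1,x_2,\dots$, where $x_i$ displaces $x_{i+1}$ at some arm. The player $p$ is not in this sequence.

The player $q$ prefers $a$ to $m(q)$, so it proposes to $a$ during the run. It has not done so before $p$, because $a$ then holds $r$ and $q\succ_a r$. Hence $q$ occurs in the sequence. Let $x_{i+1}$ be the first member that $a$ ranks above $p$, and let $y$ be the arm at which $x_i$ displaces it. Then $x_{i+1}\succ_a p\succ_a x_i\succ_y x_{i+1}$. ∎

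We now need a comparison of this kind that involves a pair with few samples. To find one, we guess the answers to undecided comparisons, starting with the best sampled, for as long as the outcome stays undetermined. Let $n_{p,a}$ be the number of samples of $(p,a)$. Adding a comparison to a partial profile includes taking the transitive closure.

**Algorithm 2** (Pivot Sampling). In every round:

1. Let $Q$ be the certified order. If it is decisive, return its outcome.
2. Scan the triples $(p,a,a')$ with $a\neq a'$ in nonincreasing order of $\min\{n_{p,a},n_{p,a'}\}$, skipping those already ordered by $Q$. If one of the two orders of $a,a'$ can be added to $Q$ without making it decisive, add it and continue. Otherwise stop the scan.
3. Name the last triple so that $n_{p,a}\le n_{p,a'}$. Choose a profile $\pi$ extending $Q$ in which $p$ ranks $a$ immediately before $a'$.
4. Move $p$ to the top of the ranking of $a$ for this round only, run deferred acceptance on $\pi$, and play the result.

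The scan stops at some triple, because $Q$ never becomes decisive and a complete profile is decisive. The profile in step 3 exists: for $p$, list first the arms that $Q$ places above $a$ or $a'$, then $a,a'$, then the rest.

Let $\pi'$ be $\pi$ with $a,a'$ swapped, which also extends $Q$. Let $Q^+$ and $Q^-$ be $Q$ with the comparison of $a,a'$ added as in $\pi$ and $\pi'$, respectively. Both are decisive while $Q$ is not, so
$$DA(\pi)\ne DA(\pi'). \tag{2}$$

**Lemma 2.** *On $\mathcal E$, the pair chosen in step 3 satisfies $n_{p,a}<h(\Delta(\mu))$.*

*Proof.* Write $n=n_{p,a}$ and $\Delta=\Delta(\mu)$, and suppose that $n\ge h(\Delta)$. Call a pair *narrow* if it has at least $n$ samples. By the order of the scan, $Q^+$ is generated by the certified order and by comparisons between narrow pairs.

For a narrow pair $(x,c)$, define
$$\lambda_{x,c}=\min\{U_{x,c'}:(x,c')\text{ is narrow and } x \text{ ranks } c' \text{ weakly above } c \text{ in }\pi\}.$$
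For all other pairs put $\lambda_{x,c}=\mu_{x,c}$. Since $\pi$ is plausible, every term in the minimum is at least $L_{x,c}$. Hence every entry of $\lambda$ lies in its confidence interval.

Let $\sigma$ rank arms by $\lambda$, breaking ties by $\pi$. Then $\sigma$ is plausible. It also agrees with $\pi$ on narrow pairs, because on those $\lambda$ is nonincreasing along $\pi$. So $\sigma$ extends $Q^+$, and $DA(\sigma)=DA(\pi)$.

On the other hand, $\|\lambda-\mu\|_\infty\le2B_n<\Delta/2$. Thus $\sigma$ respects every true comparison with gap at least $\Delta$, and $DA(\sigma)=m^\star$. This gives $DA(\pi)=m^\star$. The same argument with $Q^-$ gives $DA(\pi')=m^\star$, contradicting (2). ∎

**Theorem 2.** *Algorithm 2 is $(\delta,N-2)$-PCOS with sample complexity*
$$NK\,h(\Delta)=O\!\left(NK\,\frac{\ln(KN/\delta\Delta)}{\Delta^2}\right),$$
*and it takes polynomial time per round. In each round all certified blocking pairs share one arm. If $\succ$ is acyclic, the algorithm is $(\delta,0)$-PCOS.*

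*Proof.* The profile $\pi$ is plausible, so the claims about blocking pairs follow from (2) and Lemma 1. On $\mathcal E$, Lemmas 1 and 2 show that every round samples a pair with fewer than $h(\Delta)$ samples. This can happen at most $NKh(\Delta)$ times. The output is correct on $\mathcal E$ because the true profile is plausible. Each round applies Proposition 1 $O(NK^2)$ times. ∎

## 6 Forcing the Platform to Learn

Our lower bounds use two kinds of pairs. *Probes* are nearly tied with a stable partner, so they must be sampled very often. *Wall pairs* block the matchings that contain probes.

As in Example 1, the platform would like to leave the wall unsampled. We prevent this by arranging that a slightly higher mean at any one wall pair would make all the near-ties irrelevant. The platform must check for that possibility early, and in doing so it certifies the wall.

**Definition 4** (Trap). A *trap of depth $D$* for $\succ$ consists of a profile $\pi^0$ with outcome $m_0=DA(\pi^0)$, levels $\ell(x,a)\in\{0,\dots,D\}$ that are nondecreasing down each player's ranking, a nonempty set $H$ of probes, and a set $W$ of at most $N^2$ wall pairs. They must satisfy two conditions.

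**(a)** For each $(p,g)\in H$, the arm $g$ prefers $p$ to $m_0(g)$. The arms probed by $p$ come immediately after $m_0(p)$ in its ranking. Together with $m_0(p)$ they form the *block* of $p$.

**(b)** For each $(x,a)\in W$, the player $x$ has no probes and $\ell(x,a)<D$. If $a$ is *lifted* to the top of the ranking of $x$, the outcome of $DA$ is the same for all ways of reordering arms within the blocks.

A wall pair $(x,a)$ is *exposed* in a matching $m$ if $a$ prefers $x$ to $m(a)$, and either $x$ is unmatched or $\ell(x,a)<\ell(x,m(x))$.

To turn levels into rewards, set $\eta_D=1/8$ and, for $\ell=D-1,\dots,0$,
$$h_\ell=h(\eta_{\ell+1}/2),\qquad \eta_\ell=\frac1{8h_\ell}.$$
Then $\eta_\ell\le\eta_{\ell+1}/16$, and $h_0$ is the largest of the $h_\ell$. Put $\Delta_0=\eta_0/(2K)$.

**Lemma 3.** *Let $\delta\le1/(8N^2)$. Suppose $\succ$ has a trap in which every matching with at most $b$ exposed pairs contains at most $k$ probes. Then every $(\delta,b)$-PCOS algorithm with sample complexity $T$ satisfies, for all $0<\varepsilon\le\Delta_0/2$,*
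$$N\,T(\Delta_0)+N^2Kh_0+k\,T(\varepsilon)\ \ge\ \frac{|H|\ln(1/\delta)}{1152\,\varepsilon^2}. \tag{3}$$

*Proof.* All rewards are Bernoulli.

***Step 1: the base instance.*** If $(x,a)$ is not a probe and $a$ is in position $i\in\{1,\dots,K\}$ of the ranking of $x$, set
$$\mu_{x,a}=\tfrac12-\eta_{\ell(x,a)}\,(1+i/K).$$
Give the probes of a player $p$ distinct means, each below $\mu_{p,m_0(p)}$ by an amount in $[\varepsilon,2\varepsilon)$.

These means induce $\pi^0$. Two means of one player differ by at least $\Delta_0$ unless both arms lie in its block. A profile respecting all gaps of at least $\varepsilon$ can differ from $\pi^0$ only in the order of the probes, which deferred acceptance never reaches. Hence $m^\star=m_0$ and $\Delta(\mu)\ge\varepsilon$.

***Step 2: the wall is sampled early.*** For $w\in W$, let $\mu^w$ be $\mu$ with the mean of $w$ raised to $1/2$. This lifts $w$, and its gap to the other arms of its player is at least $\eta_0$. By (b), $\Delta(\mu^w)\ge\Delta_0$.

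Let $T_0=\lfloor T(\Delta_0)\rfloor$ and let $\ell$ be the level of $w$. Let $F_w$ be the event that the algorithm plays more than $T_0$ rounds and samples $w$ fewer than $h_\ell$ times in the first $T_0$ of them. Then $\Pr_{\mu^w}(F_w)\le\delta$. Each sample of $w$ multiplies the likelihood ratio of $\mu$ to $\mu^w$ by at most $1+4\eta_\ell$. Therefore
$$\Pr_\mu(F_w)\le(1+4\eta_\ell)^{h_\ell}\,\delta\le e^{1/2}\delta\le2\delta.$$

Under $\mu$, let $G$ be the event that $\mathcal E$ holds, the three conditions of Definition 3 hold, and no $F_w$ occurs. Then $\Pr_\mu(G)\ge1-2\delta-2N^2\delta\ge1/2$.

***Step 3: few probes are played.*** Call a round *early* if it is among the first $T_0$, or if its matching contains a pair with fewer than $h_0$ previous samples. There are at most $T_0+NKh_0$ early rounds, each with at most $N$ probes.

Assume $G$, and consider any other round, with matching $m$. Let $(x,a)$ be an exposed pair of level $\ell$. If $x$ is unmatched, it is a certified blocking pair. Otherwise
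$$\mu_{x,a}-\mu_{x,m(x)}\ge\eta_{\ell+1}-2\eta_\ell\ge\eta_{\ell+1}/2.$$
Both pairs have at least $h_\ell$ samples, so $(x,a)$ is again certified, by (1).

The round therefore has at most $b$ exposed pairs, and hence at most $k$ probes. So on $G$ the total number of probe samples is at most the left side of (3), which we denote by $S$.

***Step 4: many probes are needed.*** Some probe $e=(p,g)$ has at most $S/|H|$ samples in expectation conditional on $G$. Put $n=2S/|H|$. Let $Z$ be the event that the algorithm returns $m_0$ having sampled $e$ at most $n$ times. Markov's inequality gives $\Pr_\mu(Z)\ge1/4$.

Let $\mu^e$ be $\mu$ with the mean of $e$ raised to $\mu_{p,m_0(p)}+\varepsilon$. By (a), the pair $e$ now blocks $m_0$, so $\Pr_{\mu^e}(Z)\le\delta$.

Draw the reward sequence of every pair in advance. Then $Z$ depends only on the first $\lfloor n\rfloor$ rewards of $e$ and on independent variables with the same law in both instances. The two means of $e$ differ by at most $3\varepsilon$, and the new one lies in $[1/4,1/2]$. Since the Bernoulli divergence satisfies $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$, each reward of $e$ contributes at most $48\varepsilon^2$. The data-processing inequality gives
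$$48\varepsilon^2n\ \ge\ \mathrm{kl}\big(\Pr_\mu(Z),\Pr_{\mu^e}(Z)\big)\ \ge\ \tfrac14\ln(1/\delta)-\ln2\ \ge\ \tfrac1{12}\ln(1/\delta),$$
where the last step uses $\delta\le1/72$. Substituting $n=2S/|H|$ yields (3). ∎

## 7 The Minimum Budget

Ergin cycles that share an arm and two players combine into a trap.

**Definition 5** (Fan). A *fan of size $t$* consists of distinct players $p,r,q_1,\dots,q_t$ and distinct arms $g,y_1,\dots,y_t$ such that
$$q_j\succ_g p\succ_g r\succ_{y_j}q_j\qquad\text{for all } j.$$
Let $\varphi(\succ)$ be the largest size of a fan. Thus $\varphi(\succ)=0$ exactly when $\succ$ is acyclic.

**Theorem 3.** *For every $\succ$ and every $\delta\le1/(8N^2)$,*
$$\varphi(\succ)\le\beta(\succ)\le N-2.$$

*Proof.* The upper bound is Theorem 2. For the lower bound, take a fan of size $t\ge1$.

***Step 1: ordering the fan.*** Consider all pairings of the players $q_j$ with the arms $y_j$ in which each arm ranks its player below $r$. Choose one that maximises the sum of the players' positions in their arms' rankings, counted from the top.

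Draw an arc $j\to i$ if $y_j$ ranks $q_i$ below $q_j$. Reassigning players along a directed cycle would keep them below $r$ and increase the sum, so there is no cycle. Relabelling in topological order, we obtain that
$$y_j\text{ ranks } q_j \text{ below every member of } X_j=\{r,q_1,\dots,q_{j-1}\}.$$

***Step 2: the trap.*** Call $r,q_1,\dots,q_t$ the *insiders* and $g,y_1,\dots,y_t$ the *inner arms*. Define $\pi^0$ as follows.

- The player $r$ ranks $g,y_1,\dots,y_t$ first, in this order.
- The player $q_j$ ranks $y_j$ first, $g$ second, and then the other $y_i$ by increasing index.
- The remaining players have distinct first choices outside the inner arms, which is possible as $K\ge N$. The second choice of $p$ is $g$.

Complete the rankings arbitrarily. For an insider, its first choice and $g$ have level $0$, any other $y_i$ has level $i$, and all remaining arms have level $D=t+1$. For the other players all levels are $0$. Put
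$$H=\{(p,g)\},\qquad W=\{(q_j,g):j\le t\}\cup\{(x,y_j):j\le t,\ x\in X_j\}.$$

In $m_0$ everyone gets their first choice, and (a) holds because $p\succ_g r$.

For (b), lift a wall pair and let the insiders propose first. They fill the inner arms. Some $q_j$ proposes to $g$, either because $(q_j,g)$ was lifted or because a lifted pair $(x,y_j)$ makes $y_j$ reject $q_j$. After this $g$ refuses $p$. So $p$ and the other remaining players get their partners in $m_0$ and displace nobody, whichever way the block of $p$ is ordered.

***Step 3: counting exposed pairs.*** Let $m$ contain $(p,g)$, and fix $j$.

If $m(q_j)\ne y_j$, then $(q_j,g)$ is exposed. Suppose instead that $m(q_j)=y_j$. One of the $j$ players in $X_j$, say $x$, holds none of $y_1,\dots,y_{j-1}$. It holds neither $g$ nor $y_j$, so it is unmatched or at a level above $j$. Hence $(x,y_j)$ is exposed.

These pairs are distinct for different $j$, so $m$ has at least $t$ exposed pairs. For $b<t$, Lemma 3 therefore applies with $k=0$. The left side of (3) is then independent of $\varepsilon$, while the right side tends to infinity as $\varepsilon\to0$. So no $(\delta,b)$-PCOS algorithm exists. ∎

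**Corollary 1.** *Let $\delta\le1/(8N^2)$.*

1. *$\beta(\succ)=0$ if and only if $\succ$ is acyclic.*
2. *For all $K\ge N\ge3$, $\max_\succ\beta(\succ)=N-2$. The maximum is attained even when all arms but one have the same ranking.*
3. *If the arms' rankings are independent and uniformly random, then $\beta(\succ)\ge N-2-\sqrt{N\ln N}$ with probability at least $1-1/N$.*

*Proof.* Part 1 combines Theorems 2 and 3.

For part 2, let one arm $g$ rank $r$ last, and let all other arms share a ranking with $r$ first. Taking $p$ to be second to last at $g$ gives a fan of size $N-2$.

For part 3, fix an arm $g$, and let $r$ and $p$ be its last and second to last players. Take $N-1$ further arms. For each such arm $y$, let $d_y$ be the number of players other than $p$ that it ranks below $r$. The $d_y$ are independent and uniform on $\{0,\dots,N-2\}$.

Process these arms by nondecreasing $d_y$. Give each arm an unused player, other than $p$, whom it ranks below $r$, if there is one. The arms that succeed form a fan. If the last arm to fail has $d_y=d$, then at least $d$ arms succeeded before it. So the number of failures is at most $|\{y:d_y\le d\}|-d$.

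For fixed $d$ this quantity has mean $1$. By Hoeffding's inequality, it exceeds $1+\sqrt{N\ln N}$ with probability at most $N^{-2}$. A union bound over $d$ completes the proof. ∎

**Remark 1** (Prior knowledge). The lower bound on $\beta(\succ)$ uses the function $T$ only to force sampling of the wall. Suppose instead that the players start with some knowledge, as in the discussion of Example 1 in [1], in the form of $h_0$ samples of every pair. Then Step 2 of Lemma 3 is unnecessary and no round is early. For $b<\varphi(\succ)$, Step 4 gives a contradiction with $S=h_0$. With such a start, the lower bound holds for every algorithm that is correct and within budget with probability $1-\delta$, with no condition on its sample complexity. Theorems 1 and 2 remain valid with initial samples.

## 8 Trading Instability for Samples

Above the threshold, a larger budget allows more probes per round. We show that the resulting speed-up in Theorem 1 is optimal in balanced markets.

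**Theorem 4.** *Let $K=N\ge15$, $\delta\le1/(8N^2)$ and $N-2\le b\le N^2$. Let $C(b)$ be the infimum of all $C$ such that, for every $\succ$, some $(\delta,b)$-PCOS algorithm has sample complexity*
$$T(\Delta)=C\,\frac{\ln(KN/\delta\Delta)}{\Delta^2}.$$
*Then $C(b)=\Theta(N^3/b)$, with absolute constants.*

*Proof.* For the upper bound, use Theorem 2 when $b<2N-2$ and Theorem 1 otherwise. For the lower bound we build a trap of depth $2$ with $\Theta(N^2)$ probes.

***Step 1: the market.*** Let $s=\lfloor N/5\rfloor\ge3$ and $t=N-2s-1$, so that $t-s\ge N/3$. Each player has a *home* arm:

- *keepers* $r_1,\dots,r_s$, whose homes are the *gates* $g_1,\dots,g_s$;
- a player $p_0$ and *probers* $p_1,\dots,p_s$, with homes $f_0,f_1,\dots,f_s$;
- *residents* $q_1,\dots,q_t$, with homes $y_1,\dots,y_t$.

Write $g_{s+1}=g_1$ and $r_0=r_s$. The gate $g_i$ ranks the residents and $r_{i-1}$ first, then the probers, then $r_i$, then everyone else. The arm $f_i$ ranks $p_i$ first, and $y_j$ ranks $q_j$ last.

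The players' rankings and levels are given below. The entry $g_{i-1}$ is omitted for $r_1$, and unspecified orders are arbitrary.

| Player | Level 0 | Level 1 | Level 2 |
|---|---|---|---|
| $r_i$ | $g_{i-1},\ g_i,\ g_{i+1}$, other gates | $y_1,\dots,y_t$ | the rest |
| $q_j$ | $y_j,\ f_s,\ g_1,\dots,g_s$ | the other $y$'s | the rest |
| $p_0$ | $g_s,\ f_0$, the rest | | |
| $p_i$ $(i\ge1)$ | $f_{i-1},\ f_i,\ g_1,\dots,g_s$, the rest | | |

The probes are the $s^2$ prober–gate pairs. The wall consists of all resident–gate pairs and all pairs $(x,y_j)$ in which $x\ne q_j$ is a keeper or resident.

Under deferred acceptance, $r_1$ takes $g_1$. Each of $r_2,\dots,r_s,p_0,\dots,p_s$ in turn is refused by its predecessor's home and takes its own. The residents take their homes. So $m_0$ sends everyone home, and (a) holds.

***Step 2: condition (b) for keepers.*** Suppose $(r_u,y_j)$ is lifted. Then $r_u$ takes $y_j$, and $q_j$ takes $f_s$. The keepers $r_i$ with $i<u$ and the other residents go home. Each of $r_{u+1},\dots,r_s,p_0,\dots,p_s$ gets its first choice. No prober reaches its block, so the order within blocks is irrelevant.

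***Step 3: condition (b) for residents.*** Suppose a wall pair of a resident is lifted, and order the blocks arbitrarily. By induction on $i$, every $r_i$ proposes to $g_i$, since $g_{i-1}$ prefers $r_{i-1}$ to $r_i$.

If some gate $g_i$ receives a proposal from a prober or resident, it rejects $r_i$. Then $r_i$ proposes to $g_{i+1}$, which rejects its own keeper, and so on around the cycle. In that case every gate receives a proposal from the preceding keeper, and ends with a player it prefers to all probers. In particular, no prober can end at a gate.

Since $g_s$ rejects $p_0$, induction on $i$ now shows that every $p_i$ ends at $f_i$. Next, some resident proposes to a gate. This is immediate if a resident–gate pair was lifted. If $(q_{j'},y_j)$ was lifted, then $q_j$ is rejected by $y_j$ and by $f_s$, and proposes to $g_1$.

So for every order of the blocks, all probers end at home and every gate prefers its partner to every prober. The outcome for one order is therefore stable for any other order. The rankings of the other players do not depend on the order, so by player-optimality all these outcomes coincide.

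***Step 4: counting exposed pairs.*** Let $m$ contain $k\ge1$ probes. At least $k$ keepers and residents then hold neither a gate nor any $y_j$. At most one of them holds $f_s$, so at least $k-1$ are unmatched or at level $2$.

At most $s-k+1\le s$ residents hold a gate or $f_s$. Consider any other resident $q_j$. If it is at home, the $k-1$ players just found form exposed pairs with $y_j$. If it is not at home, it forms an exposed pair with each of the $k$ probed gates.

Thus $m$ has at least $(k-1)(t-s)\ge(k-1)N/3$ exposed pairs. A matching with at most $b$ exposed pairs therefore has at most $1+3b/N\le5b/N$ probes.

***Step 5: the bound.*** Apply Lemma 3 with $\varepsilon=\Delta_0/N=1/(16N^2h_0)$. For $T$ of the stated form we have $NT(\Delta_0)\le T(\varepsilon)$. Also $N^3h_0\le1/(256N\varepsilon^2)$, which is less than half the right side of (3). Hence
$$\Big(1+\frac{5b}N\Big)\,C\,\ln\frac{N^2}{\delta\varepsilon}\ \ge\ \frac{s^2\ln(1/\delta)}{2304}.$$
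Since $N^2\le1/\delta$ and the depth is $2$, we have $h_1=O(\ln(1/\delta))$ and $h_0=O(\ln^3(1/\delta))$. So $\ln(N^2/\delta\varepsilon)=O(\ln(1/\delta))$, and $C=\Omega(s^2N/b)=\Omega(N^3/b)$. ∎

**Remark 2.** Sampling from matching covers gives the leading factor $O(N)$ in balanced markets [2], against $O(N^2)$ for sampling one pair per round. By Theorem 4, any algorithm with the better guarantee needs a budget of $\Omega(N^2)$.

## 9 Conclusion & Future Work

In the worst case, identifying the optimal stable matching requires a platform to knowingly tolerate exactly $N-2$ blocking pairs in a round. Nearly as many are needed for typical arm preferences, and only acyclic preferences need none. Above the threshold, the worst-case sample complexity in balanced markets is inversely proportional to the budget.

Several questions remain open. Without initial samples, our lower bounds assume that the sample complexity is bounded in terms of the admissible gap. We do not know whether an algorithm willing to wait on irrelevant near-ties can use a smaller budget, nor what changes when $\delta$ is a constant. For individual arm preferences, the two bounds of Theorem 3 need not meet. Finally, we have not determined the trade-off when $K$ is much larger than $N$, or when the arms must also learn their preferences.
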